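# On the Validity of Weight Scaling in Deep Dropout Training

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask when the deterministic network used after dropout training generalizes. For wide ReLU networks with $L\ge2$ hidden layers in the lazy regime, dropout rate $p$, and data with kernel margin $\gamma$, the answer depends on $\tau=L^3p/\gamma^4$. After $T$ iterations, random sub-networks always have test error $O(\ln T/T)$, and the weight-scaled network has error at most $T^{-1+O(\tau)}$ up to a logarithmic factor. This dependence on $\tau$ is sharp up to absolute constants. For every $L\ge 2$ and $p\in(0,1)$, weight scaling can misclassify almost all of a fixed, linearly separable distribution.

## 1 Introduction

Dropout trains one model and deploys another. Each gradient step is taken on a random sub-network that keeps every hidden unit with probability $q=1-p$. At test time all units are restored and their outgoing weights are multiplied by $q$ (Hinton et al., 2012; Srivastava et al., 2014). This *weight scaling* rule is the standard way to use a dropout network, although training never optimizes the network it produces.

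Justifying the rule beyond one hidden layer is a long-standing problem. Goodfellow et al. (2016, Section 7.12) note that it has no theoretical support in deep nonlinear networks. Manita et al. (2022) ask why parameters found by dropout training should give a good deterministic network. They show that suitable parameters exist, and leave open whether training finds them. We answer this question for fully connected ReLU networks in the lazy regime.

Our starting point is the two-layer analysis of Mianjy and Arora (2020). Its key idea is that a single margin direction serves all the random sub-networks at once. Progress along this direction bounds the total size of the updates, which keeps the weights near initialization and makes the sub-networks accurate. With one hidden layer, the weight-scaled network is the mean of the sub-networks, and Jensen's inequality transfers the guarantee to it. With more layers this identity fails, even at infinite width. We show that the bound on the total size of the updates can take its place.

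The paper makes three contributions.

1. We prove that dropout in every layer of a deep ReLU network learns at rate $O(\ln T/T)$ if the masks are kept at test time. This holds for every dropout rate, at width polylogarithmic in $T$.
2. We give a test error bound for the weight-scaled network. To our knowledge, it is the first derived from the training dynamics of a nonlinear network with dropout in several layers.
3. We prove a matching lower bound for the same algorithm. In the worst case, weight scaling breaks down at dropout rate $p\asymp\gamma^4/L^3$.

Section 2 reviews earlier work and Section 3 describes the setting. Section 4 states the results, and Section 5 explains the lemmas behind them. Complete proofs are in the Appendix.

## 2 Related Work

Most work on weight scaling compares it with the ensemble of sub-networks at fixed weights. Baldi and Sadowski (2013) derive exact averaging identities for linear networks and approximations for logistic units. Warde-Farley et al. (2014) test the rule empirically in piecewise linear networks. Ma et al. (2017) bound the gap between the two predictors in terms of the variance and nonlinearity of each layer, and add a regularizer to reduce it. Li et al. (2019) identify a variance shift that is harmful under batch normalization. Closest to our lower bound, Manita et al. (2022) construct weights for which the random network is accurate and the deterministic one is not. Their weights are set by hand, whereas ours come from dropout training with Gaussian initialization.

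A second line of work studies the training dynamics. Mianjy and Arora (2020) and Liao and Kyrillidis (2022) give rates for one hidden layer. Maass and Chizat (2026) study residual networks in a feature learning limit where mask noise vanishes from the forward pass. In our setting the noise persists.

The effect of masks on correlations at initialization is well understood. The forward recursion for independent masks is due to Schoenholz et al. (2017). Xiao et al. (2020) compute the tangent kernel with dropout in the last hidden layer. Fernandez Sarmiento (2026) finds a correlation depth of order $p^{-1/3}$ for ReLU, consistent with our factor $L^3p$, and notes the overlap $\sqrt q$ between masked and unmasked signals. These works do not bound the error of the trained, weight-scaled network.

Finally, we rely on the theory of the neural tangent kernel (Jacot et al., 2018). The margin argument comes from Ji and Telgarsky (2020) and Mianjy and Arora (2020), and we use it in the perceptron form of Novikoff (1962). Without dropout, Chen et al. (2021) and Li et al. (2025) treat deep networks under a margin. Our finite-width lemma adapts the Gaussian conditioning of Arora et al. (2019) and the counting of activation changes of Allen-Zhu et al. (2019).

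## 3 Preliminaries and Notation

Examples $(x_t,y_t)$ are drawn independently from a distribution $\mathcal D$ on $\mathbb S^{d-1}\times\{\pm1\}$. The network has $L\ge2$ hidden layers of width $m$. Its weights are $W=(W^1,\dots,W^{L+1})$, with $W^1\in\mathbb R^{m\times d}$, $W^{L+1}\in\mathbb R^{1\times m}$, and the others in $\mathbb R^{m\times m}$. A mask $B=(B^1,\dots,B^L)$ consists of diagonal matrices with independent $\mathrm{Bern}(q)$ entries, where $q=1-p\in(0,1)$. With $\sigma$ the ReLU, the corresponding sub-network is

$$h^0=x,\qquad h^l=\sqrt{\tfrac{2}{qm}}\,B^l\sigma(W^lh^{l-1}),\qquad g(W;x,B)=\frac{W^{L+1}h^L}{\sqrt{L+1}}.$$

Let $f(x;W)$ be the *full network*, obtained by replacing each $B^l/\sqrt q$ with $I$. Weight scaling replaces $B^l$ with $qI$ and therefore outputs $q^{L/2}f(x;W)$. By homogeneity, any positive rescaling of the layers gives the same classifier as $f$.

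We train all layers with the logistic loss $\ell(z)=\ln(1+e^{-z})$. Gradients are computed by backpropagation with $\sigma'(z)=\mathbb I\{z>0\}$.

> **Algorithm 1: Dropout in Deep Networks**
>
> 1. Draw the entries of $W_1$ independently from $\mathcal N(0,1)$.
> 2. For $t=1,\dots,T$, draw an example $(x_t,y_t)$ and a fresh mask $B_t$. With $g_t(W)=g(W;x_t,B_t)$, set
> $$W_{t+1}=W_t+\alpha_ty_t\nabla g_t(W_t),\qquad \alpha_t=-\eta\,\ell'(y_tg_t(W_t))=\frac{\eta}{1+e^{y_tg_t(W_t)}}.$$

The errors of weight scaling, of a random sub-network, and of the ensemble that averages predicted probabilities are

$$\mathcal R(W)=\mathbb P\{yf(x;W)\le0\},\qquad \mathcal R_{\rm sub}(W)=\mathbb P\{yg(W;x,B)\le0\},$$

$$\mathcal R_{\rm ens}(W)=\mathbb P\big\{\mathbb E_B\big[(1+e^{yg(W;x,B)})^{-1}\big]\ge\tfrac12\big\}.$$

Our analysis uses a one-parameter family of kernels. Let

$$\kappa_0(u)=1-\frac{\arccos u}{\pi},\qquad \kappa_1(u)=u\kappa_0(u)+\frac{\sqrt{1-u^2}}{\pi}.$$

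For $s\in(0,1]$ and $u\in[-1,1]$, define

$$\rho_0=u,\qquad \rho_l=s\kappa_1(\rho_{l-1}),\qquad H_l=\rho_l\prod_{j=l}^{L-1}s\kappa_0(\rho_j),\qquad K_s(u)=\frac1{L+1}\sum_{l=0}^LH_l .$$

We write $K_s(x,x')=K_s(x^\top x')$. Here $K_1$ is the usual tangent kernel, normalized so that $K_1(1)=1$. Lemma B.1 shows that $K_q$ is the tangent kernel between two independent sub-networks, and that $K_{\sqrt q}$ is the one between a sub-network and the full network. Let $\mathcal H$ be the reproducing kernel Hilbert space of $K_q$.

**Assumption 1 (Margin).** There is $F^*\in\mathcal H$ with $\|F^*\|_{\mathcal H}\le1$ and $yF^*(x)\ge\gamma>0$ for all $(x,y)$ in the support of $\mathcal D$.

This is the deep counterpart of the $(q,\gamma)$-margin of Mianjy and Arora (2020). It forces $\gamma\le1$.

### 3.1 Notation

Superscripts index layers, subscripts on $W$ index time, and $[n]=\{1,\dots,n\}$. The symbol $\|\cdot\|$ is the Euclidean or operator norm, and $\|\cdot\|_F$ is the Frobenius norm over all layers. Unless stated otherwise, $c$ and $C$ are positive absolute constants that may change between occurrences. We write $a\asymp b$ for $cb\le a\le Cb$.

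We will use the following elementary facts. We have $\kappa_1'=\kappa_0\in[0,1]$ and $\kappa_1(u)\ge \max\{u,0\}$. The Taylor coefficients of $\kappa_0$ and of $\kappa_1$ are nonnegative and sum to one. The same is therefore true of $K_s(u)$ as a power series in $(s,u)$. In particular, $K_s$ is positive semidefinite, $|K_s|\le1$, and $K_s(u)$ is nondecreasing in both arguments for $u\ge0$.

## 4 Main Results

Throughout, $T\ge3$ and $\eta\in(0,1]$, and we set

$$\Lambda=\frac{13\ln T}{\gamma^2},\qquad \tau=\frac{L^3p}{\gamma^4}.$$

All results assume the width condition

$$m\ge C_{L,q}\,\Lambda^{12},\tag{1}$$

where $C_{L,q}$ depends only on $L$ and $q$. The first result shows that the sub-networks learn at any dropout rate.

**Theorem 4.1 (Learning with Sub-networks).** Under Assumption 1,

$$\frac1T\sum_{t=1}^T\mathbb E\big[\max\{\mathcal R_{\rm sub}(W_t),\mathcal R_{\rm ens}(W_t)\}\big]\le\frac{28\ln T}{\eta\gamma^2T}.$$

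Removing the masks costs at most a multiple of $\tau$ in the exponent.

**Theorem 4.2 (Learning with Weight Scaling).** There is an absolute constant $C$ such that, under Assumption 1,

$$\frac1T\sum_{t=1}^T\mathbb E[\mathcal R(W_t)]\le\frac{C\ln T}{\eta\gamma^2}\;T^{-1+C\tau}.$$

The next result shows that this cost is incurred on some distributions.

**Theorem 4.3 (Failure of Weight Scaling).** There are an absolute constant $c>0$ and numbers $\gamma_0(L,p)>0$ with the following property. Suppose that either

- (i) $p\le L^{-3}$, $\gamma\le c$, and $\beta=\min\{1,c\tau\}$; or
- (ii) $p\in(0,1)$ is arbitrary, $\gamma\le\gamma_0(L,p)$, and $\beta=1$.

Fix $\eta\in(0,1]$ and $\epsilon,\pi_-\in(0,1)$. There is a finite, linearly separable labelled set with margin $\gamma$ in the sense of Assumption 1, such that the following holds for all sufficiently large $T$. Let $\mathcal D$ be uniform within each class, with mass $\pi_-T^{\beta-1}$ on the negative class. Then for every width satisfying (1), with probability at least $1-2/T$,

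$$\mathcal R(W_t)\ge(1-\epsilon)\,\pi_-\,T^{-1+\beta}\qquad\text{for all }\epsilon T\le t\le T.$$

Theorems 4.2 and 4.3 determine the worst case. For $p\le L^{-3}$ and $\gamma\le c$, consider the supremum of $\frac1T\sum_t\mathbb E[\mathcal R(W_t)]$ over distributions with margin $\gamma$, in any dimension. It lies between

$$T^{-1+\min\{1,c\tau\}-o(1)}\qquad\text{and}\qquad T^{-1+\min\{1,C\tau\}+o(1)}.$$

Thus the powers of $L$, $p$ and $\gamma$ in $\tau$ are all sharp. When $\tau\le1/\ln T$, the bound for weight scaling matches Theorem 4.1 up to a constant.

When $\beta=1$, the distribution in Theorem 4.3 does not depend on $T$. With balanced classes, the full network has error at least $(1-\epsilon)/2$. With $\pi_-=1-\epsilon$, its error is at least $1-2\epsilon$. In both cases a random sub-network of the same weights has average error $O(\ln T/T)$. This happens already for two hidden layers and $p=1/2$. More width, more data and other positive scaling factors do not remove the failure.

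The condition that $\tau$ be small can also be checked on the ordinary tangent kernel. Let $\gamma_s$ be the best margin under $K_s$. Then $\gamma_s^2$ is the infimum of $\sum_{i,j}a_ia_jy_iy_jK_s(x_i,x_j)$ over finitely many support points and probability vectors $a$. Since $\rho_j\ge q^j\ge1-Lp$ at $(s,u)=(q,1)$, the power series representation gives

$$0\le\gamma_1^2-\gamma_q^2\le1-K_q(1)\le C\sqrt{L^3p}.$$

Hence $L^3p\le c\gamma_1^4$ implies Assumption 1 with $\gamma=\gamma_1/2$.

We have not optimized the width, and our proof gives a constant $C_{L,q}$ that is at least exponential in $L$. This constant does not enter the error bounds.

## 5 Proofs

The weights $\alpha_t$ chosen by the algorithm define two kernel expansions,

$$F_t=\sum_{k<t}\alpha_ky_kK_q(x_k,\cdot),\qquad \bar F_t=\sum_{k<t}\alpha_ky_kK_{\sqrt q}(x_k,\cdot).$$

Let $A_t=\sum_{k<t}\alpha_k$. The sub-networks follow $F_t$, and the margin bounds $A_t$. The full network follows $\bar F_t$, which combines the same coefficients with a different kernel.

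**Lemma 5.1.** Suppose Assumption 1 holds. Let $\mathcal P$ be a fixed set of at most $T$ inputs, and let $\nu=1+3\sqrt{\ln T}$. With probability at least $1-1/T$, we have $A_{T+1}\le\Lambda$ and, for all $t\in[T]$,

1. $|g_t(W_t)-F_t(x_t)|\le\nu$, and $|f(x;W_t)-\bar F_t(x)|\le\nu$ for all $x\in\mathcal P$;
2. $\big|\,[f(x_t;W_t)-g_t(W_t)]-[\bar F_t(x_t)-F_t(x_t)]\,\big|\le5+3p\ln T$.

The two kernels differ most on nearby inputs. The margin forces nearby inputs to share a label, and for such pairs the difference helps. This gives the one-sided bound that replaces Jensen's inequality.

**Lemma 5.2.** Under Assumption 1, any $(x,y)$ and $(x',y')$ in the support of $\mathcal D$ satisfy

$$yy'\big(K_{\sqrt q}(x,x')-K_q(x,x')\big)\ge-CL^3p/\gamma^2 .$$

Multiplying by $A_t\le\Lambda$ shows that removing the masks lowers the signed output by at most $C\tau\ln T+5$. Every mistake of the full network thus uses at least $c\eta T^{-C\tau}$ of the budget $\Lambda$, which yields Theorem 4.2.

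For the lower bound, we show that $K_{\sqrt q}(u)/K_q(u)$ strictly increases on $(0,1)$. In other words, the full network gives relatively more weight to nearby training points. Let $\Phi(\xi,\zeta)=\ln K_{e^\xi}(e^\zeta)$ for $\xi,\zeta<0$.

**Lemma 5.3.** Both $\partial_{\zeta\zeta}\Phi$ and $\partial_{\xi\zeta}\Phi$ are strictly positive. Moreover, if $0<w\le L^{-2}$, $|\xi|\le2w/L$ and $w/2\le|\zeta|\le2w$, then

$$e^\Phi\asymp1,\qquad \partial_{\zeta\zeta}\Phi\asymp Lw^{-3/2},\qquad \partial_{\xi\zeta}\Phi\ge cL^2w^{-3/2}.$$

We apply this to two concentric clusters. Fix $0<\delta\le w/2$. Take orthonormal vectors $e_0$ and $e_{y,i}$ for $y\in\{\pm1\}$ and $i\in[n]$, and give label $y$ to

$$x_{y,i}=a_ye_0+\sqrt{1-a_y^2}\;e_{y,i},\qquad a_y=e^{-(w-y\delta)/2}.\tag{2}$$

These points are linearly independent, hence linearly separable. Distinct points have inner product $e^{-w+\delta}$, $e^{-w}$ or $e^{-w-\delta}$ when their labels are $++$, $+-$ or $--$, respectively. Denote the corresponding values of $K_q$ by $k_{++},k_{+-},k_{--}$, and those of $K_{\sqrt q}$ by the same symbols with bars. Put

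$$S=k_{++}-\frac{k_{+-}^2}{k_{--}},\qquad \Gamma=\frac{k_{--}\,\bar k_{+-}}{\bar k_{--}}-k_{+-}.$$

A negative point is closer to the positive points than to the other negative points, so removing the masks pushes it toward the wrong label. The push per unit of weight on the positive class is measured by $\Gamma$, which is of order $\delta$. Training must accumulate weight of order $\ln T/S$, and $S$ is of order $\delta^2$. For small $\delta$ the push exceeds the margin that training has built.

**Lemma 5.4.** Suppose $0<\gamma^2\le k_{--}S/4$ and $0<\beta\le\min\{1,\Gamma/(4S)\}$. Then the set (2), with $n=\lceil52/(\epsilon\beta\gamma^2)\rceil$, has all the properties asserted in Theorem 4.3.

Theorem 4.3 follows by choosing $w$ and $\delta$ with the help of Lemma 5.3.

## 6 Conclusion

In a wide, deep ReLU network, dropout fits coefficients for one kernel, and weight scaling evaluates them with another. The substitution is safe when $L^3p/\gamma^4$ is a small constant, and it can reverse almost every prediction when this ratio is large. Our results concern the lazy regime and worst-case distributions. It remains open which properties of natural data, or of feature learning, make the rule accurate at the larger dropout rates used in practice.

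## A Auxiliary Theorems

Besides Gaussian tail bounds and the Chernoff and Hoeffding inequalities, we use three standard results.

**Theorem A.1 (Bernstein's inequality; Vershynin, 2018).** Let $X_1,\dots,X_m$ be independent with sub-exponential norms at most $K$, and let $1\le\omega\le m$. With probability at least $1-2e^{-\omega}$, we have $\big|\frac1m\sum_r(X_r-\mathbb EX_r)\big|\le CK\sqrt{\omega/m}$.

**Theorem A.2 (Gaussian matrices; Vershynin, 2018).** A standard Gaussian matrix with at most $m$ rows and $m$ columns has operator norm at most $3\sqrt m$ with probability at least $1-2e^{-cm}$.

**Theorem A.3 (Cho and Saul, 2009).** If $z,z'$ are jointly Gaussian and standard with correlation $u$, then $2\mathbb P\{z>0,z'>0\}=\kappa_0(u)$ and $2\mathbb E[\sigma(z)\sigma(z')]=\kappa_1(u)$.

## B Proofs

A *pass* consists of a fixed unit input $x$ and diagonal matrices $M^1,\dots,M^L$. Either $M^l=B^l/\sqrt q$ for a random mask $B$, or $M^l=I$ for all $l$. Its output $G(W)$ is $g(W;x,B)$ or $f(x;W)$ accordingly. For two passes, let $s=\mathbb E[M^l_{rr}M'^l_{rr}]$. This equals $q$ for independent masks, $\sqrt q$ for one masked and one full pass, and $1$ for a pass paired with itself. Let $\mathcal W=\{W:\|W-W_1\|_F\le m^{1/8}\}$.

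**Lemma B.1.** There is $C$, depending only on $L$ and $q$, such that for any such pair, with probability at least $1-C\exp(-m^{1/12}/2)$,

$$\sup_{W,W'\in\mathcal W}\big|\langle\nabla G(W),\nabla G'(W')\rangle-K_s(x,x')\big|\le Cm^{-1/12},$$

and, at initialization, $|\langle h^L,h'^L\rangle-\rho_L(s,x^\top x')|\le Cm^{-1/12}$.

*Proof.* In this proof constants depend on $L$ and $q$, and we may assume $m$ is large. Let $\omega=m^{1/12}$. We intersect $O(1)$ events, each failing with probability $O(me^{-\omega})=O(e^{-\omega/2})$. Write

$$z^l=W^lh^{l-1},\qquad D^l=\sqrt{2/m}\,M^l\operatorname{diag}(\mathbb I\{z^l>0\}),\qquad h^l=D^lz^l,$$

$$b^{L+1}=1,\qquad v^l=(W^{l+1})^\top b^{l+1},\qquad b^l=D^lv^l .$$

Then

$$\nabla_{W^{l+1}}G=(L+1)^{-1/2}\,b^{l+1}(h^l)^\top,\qquad 0\le l\le L.\tag{3}$$

In the first two steps, all quantities are evaluated at $W_1$. By Theorem A.2, $\|W^l\|\le3\sqrt m$ for $l\ge2$. Since $\|D^l\|\le C/\sqrt m$, it follows that $\|b^l\|\le C$.

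*Forward pass.* Condition on the layers below $l$, and let $\hat u$ be the cosine between $h^{l-1}$ and $h'^{l-1}$. Both $\langle h^l,h'^l\rangle$ and $\operatorname{Tr}(D^lD'^l)$ are averages of $m$ independent sub-exponential variables. By Theorem A.3, their means are $s\|h^{l-1}\|\|h'^{l-1}\|\kappa_1(\hat u)$ and $s\kappa_0(\hat u)$. Apply Theorem A.1 inductively to this pair and to each pass paired with itself. As $\kappa_1$ is Lipschitz and $\kappa_0$ is $\frac12$-Hölder, we get $\|h^l\|,\|h'^l\|=1+O(\sqrt{\omega/m})$ and

$$\langle h^l,h'^l\rangle=\rho_l+O(\sqrt{\omega/m}),\qquad \operatorname{Tr}(D^lD'^l)=s\kappa_0(\rho_{l-1})+O((\omega/m)^{1/4}).\tag{4}$$

The coordinates of $z^l$ are conditionally independent with bounded density. Hoeffding's inequality therefore gives, for either pass,

$$\#\{r:|z^l_r|\le m^{-1/4}\}\le Cm^{3/4}.\tag{5}$$

*Backward pass.* For $1\le l<L$, let $P^l$ project onto $\operatorname{span}\{h^l,h'^l\}$. Generate the layers in order as

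$$W^{l+1}=Y^{l+1}P^l+Z^{l+1}(I-P^l),$$

where all the $Y$'s and $Z$'s are independent standard Gaussian matrices. This gives the correct joint law, and neither forward pass depends on any $Z$. In particular, $b^{l+1}$ and $b'^{l+1}$ do not depend on $Z^{l+1}$.

Put $\tilde v^l=(Z^{l+1})^\top b^{l+1}$ for $l<L$, and $\tilde v^L=v^L$. Condition on everything except $Z^{l+1}$, or except $W^{L+1}$ when $l=L$. The pairs $(\tilde v^l_r,\tilde v'^l_r)$ are then independent centered Gaussians, whose covariance is the Gram matrix of $b^{l+1}$ and $b'^{l+1}$. Consequently $\|\tilde v^l\|_\infty\le C\sqrt\omega$ and, by Theorem A.1,

$$\langle D^l\tilde v^l,D'^l\tilde v'^l\rangle=\operatorname{Tr}(D^lD'^l)\,\langle b^{l+1},b'^{l+1}\rangle+O(\sqrt{\omega/m}).$$

For $l<L$ we have $v^l-\tilde v^l=P^lv^l-P^l\tilde v^l$. Since $P^l$ has rank at most two, $\|P^l\tilde v^l\|\le C\sqrt\omega$. Also $v^l=J(W^{L+1})^\top$, where

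$$J=(W^{l+1})^\top D^{l+1}\cdots(W^L)^\top D^L$$

has norm at most $C$, and $(P^l,J)$ is independent of $W^{L+1}$. Hence $\|P^lv^l\|\le C\sqrt\omega$ as well. The same bounds hold for the second pass, so

$$\|v^l\|_\infty\le C\sqrt\omega,\qquad \langle b^l,b'^l\rangle=\operatorname{Tr}(D^lD'^l)\,\langle b^{l+1},b'^{l+1}\rangle+O(\sqrt{\omega/m}).\tag{6}$$

Equations (3), (4) and (6) prove the claim at $W=W'=W_1$.

*Perturbation.* Let $W\in\mathcal W$, and let $\Delta$ denote the change from initialization. Since $\sigma$ is Lipschitz, induction on $l$ gives $\|\Delta z^l\|\le Cm^{1/8}$ and $\|\Delta h^l\|\le Cm^{-3/8}$. At most $Cm^{3/4}$ coordinates of $\Delta z^l$ exceed $m^{-1/4}$ in absolute value. With (5), this shows that $\Delta D^l$ has at most $Cm^{3/4}$ nonzero entries. By (6),

$$\|(\Delta D^l)v^l\|\le Cm^{-1/2}m^{3/8}\sqrt\omega=Cm^{-1/12}.$$

Furthermore, $\|\Delta v^l\|\le4\sqrt m\,\|\Delta b^{l+1}\|+Cm^{1/8}$. Thus $\|\Delta b^l\|\le C\|\Delta b^{l+1}\|+Cm^{-1/12}$, and downward induction gives $\|\Delta b^l\|\le Cm^{-1/12}$. By (3), $\|\nabla G(W)-\nabla G(W_1)\|_F\le Cm^{-1/12}$ throughout $\mathcal W$, and likewise for $G'$. The gradients at $W_1$ are bounded, so the lemma follows. ∎

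**Proof of Lemma 5.1.** Condition on the examples. Consider the masked passes $(x_t,B_t)$ and the full passes at $x_1,\dots,x_T$ and at the points of $\mathcal P$. Apply Lemma B.1 to each pass paired with itself and to each pair containing a masked pass. There are at most $9T^2$ pairs. For $C_{L,q}$ large, (1) ensures that $m^{1/8}\ge2\Lambda$ and that, with probability at least $1-1/(2T)$, all the errors in Lemma B.1 are at most $1/\Lambda$. In particular, all gradients have norm at most $2$ on $\mathcal W$.

We first bound the initial outputs. Given the hidden layers and masks, they are centered Gaussians. When the bounds on $h^L$ hold, each has variance at most $(1+1/\Lambda)/(L+1)\le1$. Since $\rho_L(\sqrt q,1)\ge q^{L/2}\ge1-Lp/2$, the difference $g_t(W_1)-f(x_t;W_1)$ has variance at most

$$\frac{Lp+4/\Lambda}{L+1}\le p+\frac1{\ln T}.$$

Outside a further event of probability at most $6T\cdot T^{-9/2}\le1/(2T)$, we therefore have, for all $t\in[T]$ and $x\in\mathcal P$,

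$$|g_t(W_1)|,\ |f(x;W_1)|\le3\sqrt{\ln T},\qquad |g_t(W_1)-f(x_t;W_1)|\le3+3p\ln T.\tag{7}$$

We now prove $A_t\le\Lambda$ by induction, starting from $A_1=0$. If $A_t\le\Lambda$, then successively $\|W_k-W_1\|_F\le2A_k$ and $W_k\in\mathcal W$ for all $k\le t$. Along a segment, the output of a pass is continuous and piecewise polynomial, and backpropagation gives its derivative at all but finitely many points. Hence

$$G(W_t)-G(W_1)=\sum_{k<t}\alpha_ky_k\int_0^1\big\langle\nabla G\big(W_1+\theta(W_t-W_1)\big),\nabla g_k(W_k)\big\rangle\,d\theta .$$

Each inner product is within $1/\Lambda$ of its kernel value. For $x\in\mathcal P\cup\{x_t\}$, it follows that

$$|g_t(W_t)-g_t(W_1)-F_t(x_t)|\le1,\qquad |f(x;W_t)-f(x;W_1)-\bar F_t(x)|\le1.$$

Together with (7), this proves items 1 and 2 at time $t$, and in the same way at earlier times.

It remains to bound $A_{t+1}$. For all real $z$,

$$\frac{z}{1+e^z}\le\frac{\ln T}{1+e^z}+\frac{\ln T}{T},$$

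because $ze^{-z}$ decreases for $z\ge\ln T\ge1$. Using item 1, $\alpha_k\le1$ and $\nu\le4\ln T$, we obtain

$$\|F_{t+1}\|_{\mathcal H}^2\le\sum_{k\le t}\Big(2\alpha_k\big(y_kg_k(W_k)+\nu\big)+\alpha_k^2\Big)\le(11A_{t+1}+2)\ln T.$$

Assumption 1 gives $\|F_{t+1}\|_{\mathcal H}\ge\langle F_{t+1},F^*\rangle_{\mathcal H}\ge\gamma A_{t+1}$. So either $A_{t+1}\le1$ or $\gamma^2A_{t+1}\le13\ln T$. In both cases $A_{t+1}\le\Lambda$. ∎

**Proof of Lemma 5.2.** Let $u=x^\top x'$, $\theta=\gamma^2/L$ and $u_0=\cos\theta>0$.

Suppose first that $u\ge u_0$. At $s=1$ every $\rho_j$ is at least $u_0$, so

$$K_1(u)\ge u_0(1-\theta/\pi)^L\ge1-\theta^2/2-\gamma^2/\pi\ge1-\gamma^2 .$$

Comparing power series term by term,

$$\|K_q(x,\cdot)-K_q(x',\cdot)\|_{\mathcal H}^2=2\big(K_q(1)-K_q(u)\big)\le2\big(1-K_1(u)\big)\le2\gamma^2 .$$

Thus $|F^*(x)-F^*(x')|<2\gamma$, which forces $y=y'$. The claim follows from $K_{\sqrt q}(u)\ge K_q(u)$.

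Now suppose $u<u_0$, and let $r_j=\rho_j(1,u_0)\ge u_0$. By convexity of $\kappa_1$,

$$1-r_{j+1}\ge\kappa_0(r_j)(1-r_j)\ge(1-\theta/\pi)(1-r_j).$$

As $L\theta\le1$, this gives $1-r_j\ge c\theta^2$ for $j\le L$. For $j\ge1$ and any $s$, monotonicity gives $0\le\rho_j(s,u)\le r_j$, so $\kappa_0'(\rho_j)\le C/\theta$. Next, $\partial_s\rho_0=0$ and $0\le\partial_s\rho_j\le1+\partial_s\rho_{j-1}$, so $\partial_s\rho_j\le j$. Every factor of $H_l$ lies in $[-1,1]$, and the product rule yields

$$|\partial_sH_l|\le L+\sum_{j<L}(1+Cj/\theta)\le CL^2/\theta=CL^3/\gamma^2 .$$

Average over $l$ and integrate over $s\in[q,\sqrt q]$, an interval of length at most $p$. ∎

**Proof of Lemma 5.3.** For $\lambda<0$ and $i\in\{0,1\}$, let $\varphi_i(\lambda)=\ln\kappa_i(e^\lambda)$. This is the cumulant generating function of a nondegenerate distribution on the nonnegative integers, so $\varphi_i',\varphi_i''>0$. With $\lambda_l=\ln\rho_l$ and $\psi_l=\ln H_l$, we have

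$$\lambda_0=\zeta,\qquad \lambda_l=\xi+\varphi_1(\lambda_{l-1}),\qquad \psi_l=\lambda_l+\sum_{j=l}^{L-1}\big(\xi+\varphi_0(\lambda_j)\big).$$

By induction, all first and second partial derivatives of $\lambda_l$ are nonnegative. Let $\partial$ stand for $\partial_\xi$ or $\partial_\zeta$. Let $\mathbb E_*$ average over $l\in\{0,\dots,L\}$ with weights proportional to $H_l$. Then

$$\partial\partial_\zeta\Phi=\mathbb E_*[\partial\partial_\zeta\psi_l]+\operatorname{Cov}_*(\partial\psi_l,\partial_\zeta\psi_l).\tag{8}$$

Since $\kappa_1'=\kappa_0$,

$$\psi_l-\psi_{l+1}=\lambda_l+\varphi_0(\lambda_l)-\varphi_1(\lambda_l)=\ln\varphi_1'(\lambda_l),$$

which is nondecreasing in $\xi$ and in $\zeta$. Both $\partial\psi_l$ and $\partial_\zeta\psi_l$ are therefore nonincreasing in $l$, and their covariance is nonnegative. Dropping nonnegative terms from (8) gives

$$\partial\partial_\zeta\Phi\ge\mathbb E_*\sum_{j=l}^{L-1}\varphi_0''(\lambda_j)\,\partial\lambda_j\,\partial_\zeta\lambda_j .\tag{9}$$

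The term with $l=0$ and $j=1$ is present because $L\ge2$, and it is strictly positive. This proves the first assertion.

For the estimates, write $u=e^\lambda$ and note that

$$\kappa_0'=\frac1{\pi\sqrt{1-u^2}},\qquad \kappa_0''=\frac{u}{\pi(1-u^2)^{3/2}},\qquad u\kappa_0(u)\le\varphi_1'\le1,\qquad \varphi_1''\le1+\varphi_0'.$$

These formulas near $\lambda=0$, and continuity and positivity elsewhere, give for $\lambda\in[-1,0)$

$$\varphi_0''\asymp|\lambda|^{-3/2},\qquad \varphi_0',\ \varphi_1''\le C|\lambda|^{-1/2},\qquad e^{\varphi_0},\ \varphi_1'\in\big[e^{-C\sqrt{|\lambda|}},1\big].\tag{10}$$

In the stated region, $\varphi_1(\lambda)\ge\lambda$ implies $|\lambda_l|\le|\zeta|+L|\xi|\le4w\le1$. So $\varphi_1'(\lambda_l)\ge e^{-C/L}$. By convexity, $|\lambda_{l+1}|\ge\varphi_1'(\lambda_l)|\lambda_l|$, and hence $|\lambda_l|\asymp w$ for all $l\le L$. Differentiating the recursion and using (10),

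$$\partial_\zeta\lambda_l\asymp1,\qquad \partial_\xi\lambda_l\asymp l,\qquad \partial_{\zeta\zeta}\lambda_l\le CLw^{-1/2}.$$

Also $-C\le\psi_l\le0$. Thus $e^\Phi\asymp1$, and every weight in $\mathbb E_*$ is of order $1/L$. Now (9) gives

$$\partial_{\zeta\zeta}\Phi\ge\frac{cw^{-3/2}}L\sum_{j=0}^{L-1}(j+1)\ge cLw^{-3/2},\qquad \partial_{\xi\zeta}\Phi\ge\frac{cw^{-3/2}}L\sum_{j=0}^{L-1}(j+1)j\ge cL^2w^{-3/2}.$$

Finally, $0\le\partial_\zeta\psi_l\le CLw^{-1/2}$ and $\partial_{\zeta\zeta}\psi_l\le C(Lw^{-3/2}+L^2w^{-1})$. Since $L\le w^{-1/2}$, equation (8) gives $\partial_{\zeta\zeta}\Phi\le CLw^{-3/2}$. ∎

**Proof of Lemma 5.4.** *Margin.* The Gram matrix of the set (2) under $K_q$ is a block-constant matrix with entries $k_{yy'}$, plus a diagonal matrix with entries in $[0,1]$. The same holds under $K_{\sqrt q}$ with $\bar k_{yy'}$. A convex combination of the functions $yK_q(x,\cdot)$, with total weights $b_+$ and $b_-$ on the two classes, therefore has squared norm at least

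$$k_{++}b_+^2-2k_{+-}b_+b_-+k_{--}b_-^2\ge\max\Big\{Sb_+^2,\ \frac{k_{--}}{k_{++}}Sb_-^2\Big\}\ge\frac{k_{--}S}4\ge\gamma^2 .$$

Normalizing the combination of least norm gives a function $F^*$ as in Assumption 1.

*Reduction to two variables.* Work on the event of Lemma 5.1, with $\mathcal P$ the set of negative points. Below, $o(\cdot)$ refers to $T\to\infty$, uniformly in $t$ and $m$. Let $A_t^\pm$ be the parts of $A_t$ contributed by the two classes, and $A_t(x)$ the part contributed by the point $x$. Define

$$\mu_t^+=k_{++}A_t^+-k_{+-}A_t^-,\qquad \mu_t^-=k_{--}A_t^--k_{+-}A_t^+ .$$

By the structure of the Gram matrices, every labelled point $(x,y)$ satisfies

$$\mu_t^y\le yF_t(x)\le\mu_t^y+A_t(x),\tag{11}$$

and every negative point satisfies

$$\bar F_t(x)\ge\bar k_{+-}A_t^+-\bar k_{--}A_t^--A_t(x)=\frac{\bar k_{--}}{k_{--}}\big(\Gamma A_t^+-\mu_t^-\big)-A_t(x).\tag{12}$$

Call $x$ *light* if $A_{T+1}(x)\le\frac\beta4\ln T$. Since $A_{T+1}\le\Lambda\le\epsilon n\cdot\frac\beta4\ln T$, fewer than $\epsilon n$ points are not light. In particular, each class has a light point.

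Within the first $\epsilon T$ rounds, take $\lceil\Lambda\rceil$ disjoint blocks of $\lfloor\epsilon T/\lceil\Lambda\rceil\rfloor$ consecutive rounds. For large $T$, Chernoff's inequality shows that the following hold with probability at least $1-1/T$. In every block, each positive point appears at least $N_+=T^{1-o(1)}$ times and each negative point at least $N_-=T^{\beta-o(1)}$ times. In total, at most $2T^\beta$ examples are negative. We assume these events too.

*Upper bound on $\mu_t^-$.* A positive example decreases $\mu_t^-$. A negative example increases it by at most $\alpha_t$, and $\alpha_t\le\min\{1,e^{\nu-\mu_t^-}\}$ by Lemma 5.1 and (11). In such a round,

$$e^{\mu_{t+1}^-}\le e^{\mu_t^-}(1+2\alpha_t)\le e^{\mu_t^-}+2e^\nu .$$

Therefore, for all $t\le T$,

$$\mu_t^-\le\ln(1+4e^\nu T^\beta)=(\beta+o(1))\ln T.\tag{13}$$

*Lower bound on $A_t^+$.* In some block the weights $\alpha_t$ sum to at most one. Let $t_0$ be its first round, so that $|\mu_t^\pm-\mu_{t_0}^\pm|\le1$ throughout the block. A light point of class $y$ appears there at least $N_y$ times. At one of these rounds $\alpha_t\le1/N_y$, which means $y_tg_t(W_t)\ge\ln(\eta N_y-1)$. By Lemma 5.1 and (11),

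$$\mu_{t_0}^y\ge\ln(\eta N_y-1)-\nu-1-\tfrac\beta4\ln T.$$

For large $T$, this gives $\mu_{t_0}^+\ge\frac12\ln T$ and $\mu_{t_0}^-\ge0$. As $A_t^+$ is nondecreasing, every $t\ge\epsilon T$ satisfies

$$SA_t^+\ge SA_{t_0}^+=\mu_{t_0}^++\frac{k_{+-}}{k_{--}}\mu_{t_0}^-\ge\tfrac12\ln T.\tag{14}$$

*Misclassification.* Combine (12), (13) and (14) with $\Gamma\ge4\beta S$ and $\bar k_{--}\ge k_{--}$. For every light negative point $x$ and every $t\in[\epsilon T,T]$,

$$f(x;W_t)\ge\bar F_t(x)-\nu\ge\big(2\beta-\beta-\tfrac\beta4-o(1)\big)\ln T>0.$$

So at least a fraction $1-\epsilon$ of the negative class is misclassified. The events we used hold together with probability at least $1-2/T$. ∎

**Proof of Theorem 4.1.** The triple $(x_t,y_t,B_t)$ is independent of $W_t$. By Markov's inequality, both $\mathcal R_{\rm sub}(W_t)$ and $\mathcal R_{\rm ens}(W_t)$ are at most $2\mathbb E[\alpha_t\mid W_t]/\eta$. Since $A_{T+1}\le\eta T$ always holds, Lemma 5.1 gives $\mathbb E[A_{T+1}]\le\Lambda+\eta$. The average error is thus at most $2(\Lambda+\eta)/(\eta T)\le28\ln T/(\eta\gamma^2T)$. ∎

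**Proof of Theorem 4.2.** On the event of Lemma 5.1, item 2 and Lemma 5.2 give

$$y_tf(x_t;W_t)\ge y_tg_t(W_t)-5-3p\ln T-\frac{CL^3p}{\gamma^2}\Lambda\ge y_tg_t(W_t)-5-C\tau\ln T.$$

If $y_tf(x_t;W_t)\le0$, then $y_tg_t(W_t)\le5+C\tau\ln T$, so $\alpha_t\ge\frac\eta2e^{-5}T^{-C\tau}$. There are at most $2e^5\Lambda T^{C\tau}/\eta$ such rounds. The complementary event has probability at most $1/T$ and adds at most one to the expected count. As $(x_t,y_t)$ is independent of $W_t$,

$$\sum_{t=1}^T\mathbb E[\mathcal R(W_t)]=\mathbb E\sum_{t=1}^T\mathbb I\{y_tf(x_t;W_t)\le0\}\le\frac{2e^5\Lambda}{\eta}T^{C\tau}+1.$$

Dividing by $T$ gives the theorem. ∎

**Proof of Theorem 4.3.** It suffices to verify the hypotheses of Lemma 5.4. We have $S=k_{++}(1-e^{-\Delta_1})$ and $\Gamma=k_{+-}(e^{\Delta_2}-1)$, where

$$\Delta_1=\Phi(\ln q,-w+\delta)-2\Phi(\ln q,-w)+\Phi(\ln q,-w-\delta),$$

$$\Delta_2=\int_{\ln q}^{\frac12\ln q}\int_{-w-\delta}^{-w}\partial_{\xi\zeta}\Phi\;d\zeta\,d\xi .$$

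Note that $\Delta_1=\delta^2\,\partial_{\zeta\zeta}\Phi(\ln q,\zeta)$ for some $\zeta$ with $|\zeta+w|\le\delta$.

For case (ii), fix $L$, $p$ and $w=1$. By Lemma 5.3, $S/\delta^2$ and $\Gamma/\delta$ have finite positive limits as $\delta\to0$. Choose $\delta$ so small that $\Gamma\ge4S$, and set $\gamma_0(L,p)^2=k_{--}S/4$.

For case (i), consider any $w\in[Lp,L^{-2}]$. Since $p\le1/8$, we have $p\le|\ln q|\le2p\le2w/L$, so the estimates of Lemma 5.3 apply. They give $\Delta_1\asymp\delta^2Lw^{-3/2}\le1$, and hence

$$S\asymp\delta^2Lw^{-3/2},\qquad \Gamma\ge c\,p\,\delta L^2w^{-3/2}.$$

Thus $\Gamma/S\ge c_1Lp/\delta$ for an absolute constant $c_1>0$. Taking $\delta=\min\{1/2,c_1/4\}\,w$, we obtain

$$\frac{\Gamma}{4S}\ge\frac{Lp}w,\qquad \frac{k_{--}S}4\ge c_2L\sqrt w$$

for an absolute constant $c_2\in(0,1]$. Finally, choose

$$w=\max\Big\{Lp,\ \frac{\gamma^4}{c_2^2L^2}\Big\}.$$

If $p\le L^{-3}$ and $\gamma\le c_2^2$, then $w\in[Lp,L^{-2}]$. Moreover, $c_2L\sqrt w\ge\gamma^2$ and $Lp/w=\min\{1,c_2^2\tau\}$. Lemma 5.4 now gives case (i) with $c=c_2^2$. ∎
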